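# Minimax and adaptive deconvolution of distribution functions on the whole Sobolev scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of a distribution function at a point from data with ordinary smooth measurement errors of order $\beta>0$, when the unknown density lies in a Sobolev ball of index $\alpha>-1/2$. We find the minimax risk for every pair $(\alpha,\beta)$, up to constants that do not depend on the sample size, the radius of the ball or the tolerance level. There are seven different rates. This settles the cases left open by Dattner, Goldenshluger and Juditsky (2011), improves some of their bounds by a power of the sample size, and corrects one of them. We also construct an estimator without tuning parameters that attains these rates, with no logarithmic loss, whenever $\alpha<1/2$ or $\beta\le1/2$. In the remaining region we show that such adaptation is impossible for the quadratic risk.

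## 1. Introduction

This paper is concerned with the accuracy to which a distribution function can be recovered from data corrupted by additive noise.

The observations are
$$Y_i=X_i+\zeta_i,\qquad i=1,\dots,n,$$
where the $X_i$ have an unknown distribution function $F$, the $\zeta_i$ have a known density $f_\zeta$, and all $2n$ variables are independent. We wish to estimate $F(t_0)$ for a given $t_0\in\mathbb R$. An estimator $\tilde F$ is judged on a class $\mathcal F$ by two criteria:

- the quadratic risk, $\operatorname{Risk}_2[\tilde F;\mathcal F]=\sup_{F\in\mathcal F}\{\mathrm E|\tilde F-F(t_0)|^2\}^{1/2}$;
- the $\epsilon$-risk, $\operatorname{Risk}_\epsilon[\tilde F;\mathcal F]=\inf\{\delta:\sup_{F\in\mathcal F}\mathrm P(|\tilde F-F(t_0)|>\delta)\le\epsilon\}$.

We consider ordinary smooth errors, whose characteristic function decays like $|\omega|^{-\beta}$.

Early rates for this problem are due to Fan [7] and to Hall and Lahiri [8]. The closest work to ours is that of Dattner, Goldenshluger and Juditsky [5]. They studied Sobolev balls of index $\alpha>-1/2$ and radius $L$ without tail conditions, and distinguished a *regular zone* $\alpha+\beta>1/2$, a *border zone* $\alpha+\beta=1/2$ and a *singular zone* $\alpha+\beta<1/2$. They gave upper bounds in all three zones, and a lower bound of matching order in $n$ when $\alpha>1/2$ and $\beta>1/2$. They conjectured that the lower bound extends to smaller $\alpha$ in the regular zone, and left optimality in the other two zones open. Their adaptive estimator, for $\alpha>0$ and $\beta>1/2$, loses an iterated logarithm in the $\epsilon$-risk.

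Söhl and Trabs [15] later proved a uniform central limit theorem for $\beta<1/2$. Dattner, Reiß and Trabs [6] treated local Hölder classes and unknown error laws. Their bounds differ by a logarithm at $\beta=1/2$, and their adaptive procedure also has a logarithmic loss. The upper bounds in both papers assume a bounded density, so they do not cover the singular and border zones. Mynbaev, Martins-Filho and Brown [12] recently gave finite-sample bounds for arbitrary $F$, without a claim of minimax optimality.

Two questions thus remain. What is the minimax risk for a general pair $(\alpha,\beta)$? When can it be attained without knowing $\alpha$ and $L$?

We answer both. First, we prove matching upper and lower bounds for all $\alpha>-1/2$ and $\beta>0$. They hold for every $n$, uniformly in $L$ and $\epsilon$. In particular, the rate is $n^{-1/2}$ if and only if $\beta<\min\{1/2,\alpha+1/2\}$, and a new rate $n^{-(2\alpha+1)/(2\alpha+2\beta+1)}$ appears when $\alpha+1/2<\beta<1/2-\alpha$. The upper bounds need only the decay of the error characteristic function. The lower bounds also use a standard condition on its first derivative.

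Second, we give one estimator that attains these bounds simultaneously for all $L$, all $\epsilon$ and all $\alpha<1/2$, and for all $\alpha$ if $\beta\le 1/2$. It is a max–min of empirical versions of the one-sided inversion formulas of Beurling, Selberg and Prawitz [13, 17]. Monotonicity is known to remove the cost of adaptation in models with direct observations [3, 4, 10]. We are not aware of a comparable result for the present problem.

Section 2 states and discusses the results, and Section 3 contains the proofs.

## 2. Estimation over Sobolev classes

### 2.1. Notation

Write $\hat g(\omega)=\int g(x)e^{\mathrm i\omega x}dx$ and
$$\|g\|_{(\alpha)}^2=\frac1{2\pi}\int|\hat g(\omega)|^2(1+\omega^2)^\alpha d\omega .$$
The densities of $X$ and $Y$ are denoted by $f$ and $f_Y$.

**Definition 2.1.** For $\alpha>-1/2$ and $L>0$, the class $\mathcal F_\alpha(L)$ consists of the distributions having a density $f$ with $\|f\|_{(\alpha)}\le L$.

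We fix an arbitrary $L_0>0$ and consider radii $L\ge L_0$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants depending only on $\alpha$, $f_\zeta$ and $L_0$. Put
$$s=\alpha+\tfrac12,\qquad \Lambda=\min\{2^k:\ k=0,1,\dots,\ 2^{ks}\ge L\},$$
so that $\Lambda^s\asymp L$. Let $Q(t)=\sup_x\mathrm P(|\zeta-x|\le t)$ be the concentration function of the errors. The projection of a number $x$ onto $[0,1]$ is written $[x]_0^1$.

### 2.2. Minimax rates of estimation

We use two assumptions on the errors.

**(A1)** For some $\beta>0$ and $c_\zeta,C_\zeta>0$,
$$c_\zeta(1+\omega^2)^{-\beta/2}\le|\hat f_\zeta(\omega)|\le C_\zeta(1+\omega^2)^{-\beta/2},\qquad\omega\in\mathbb R .$$

**(A2)** For some $\omega_*>0$, the function $\hat f_\zeta$ is continuously differentiable on $\{|\omega|\ge\omega_*\}$, and $|\hat f_\zeta'(\omega)|\lesssim|\omega|^{-\beta-1}$ there.

Assumption (A1) is condition (E1) of [5]. Assumption (A2) is the first-derivative part of Fan's condition (G3) in [7], and is needed only for lower bounds. Both hold for Gamma and Laplace laws and their convolutions.

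The inversion estimator of [5] (see also [8]) is
$$\tilde F_\lambda=\frac1n\sum_{i=1}^nK_\lambda(Y_i-t_0),\qquad K_\lambda(y)=\frac12-\frac1\pi\int_0^\lambda\frac1\omega\Im\Big\{\frac{e^{\mathrm i\omega y}}{\hat f_\zeta(\omega)}\Big\}d\omega. \tag{1}$$
The integral is improper at zero, and Lemma 3.1 shows that it converges under (A1).

The sample size, the radius and the tolerance level enter our bounds only through the effective sample sizes
$$N=\frac n\rho,\qquad N_\epsilon=\frac n{\rho\ln(1/\epsilon)},\qquad\text{where}\quad
\rho=\begin{cases}\Lambda^\beta,&\beta<1,\\ \Lambda^2Q(1/\Lambda),&\beta=1,\\ \Lambda^{2\beta-1},&\beta>1.\end{cases}$$

Table 1 partitions $\{\alpha>-1/2,\ \beta>0\}$ into seven zones and defines the rate $\psi(z)$ for $z\ge e$. For $z<e$ we set $\psi(z)=1$. The last column is used in the proofs.

**Table 1.** *The rate $\psi(z)$ and the variance factor $w_J$, $J=0,1,\dots$*

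| Zone | Definition | $\psi(z)$ | $w_J$ |
|---|---|---|---|
| $\Theta_1$ | $\beta<\min\{1/2,\alpha+1/2\}$ | $z^{-1/2}$ | $1$ |
| $\Theta_2$ | $\beta=\alpha+1/2,\ \alpha<0$ | $z^{-1/2}(\ln z)^{1/4}$ | $(J+1)^{1/2}$ |
| $\Theta_3$ | $\beta=1/2,\ \alpha>0$ | $z^{-1/2}(\ln z)^{1/2}$ | $J+1$ |
| $\Theta_4$ | $\beta=1/2,\ \alpha=0$ | $z^{-1/2}(\ln z)^{3/4}$ | $(J+1)^{3/2}$ |
| $\Theta_5$ | $\beta>1/2,\ \alpha+\beta>1/2$ | $z^{-(2\alpha+1)/(4\alpha+4\beta)}$ | $2^{J(2\beta-1)}$ |
| $\Theta_6$ | $\beta>1/2,\ \alpha+\beta=1/2$ | $(\sqrt{\ln z}/z)^{\alpha+1/2}$ | $2^{J(2\beta-1)}(J+1)^{1/2}$ |
| $\Theta_7$ | $\alpha+1/2<\beta<1/2-\alpha$ | $z^{-(2\alpha+1)/(2\alpha+2\beta+1)}$ | $2^{J(\beta-s)}$ |

Let $J(z)$ be the smallest integer $J\ge0$ with $2^{-Js}\le\psi(z)$, and put $\lambda(z)=\Lambda2^{J(z)}$.

**Theorem 2.1.** *Let (A1) hold and $\alpha>-1/2$. For all $n\ge1$, $L\ge L_0$, $\epsilon\in(0,1/4]$ and $t_0\in\mathbb R$,*
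$$\operatorname{Risk}_2\big[[\tilde F_{\lambda(N)}]_0^1;\mathcal F_\alpha(L)\big]\lesssim\psi(N),\qquad
\operatorname{Risk}_\epsilon\big[[\tilde F_{\lambda(N_\epsilon)}]_0^1;\mathcal F_\alpha(L)\big]\lesssim\psi(N_\epsilon).$$

The next theorem shows that these bounds cannot be improved in any zone.

**Theorem 2.2.** *(i) Let (A1) and (A2) hold and $\alpha>-1/2$. For all $n\ge1$, $L\ge L_0$, $\epsilon\in(0,1/4]$ and $t_0\in\mathbb R$,*
$$\inf_{\tilde F}\operatorname{Risk}_2[\tilde F;\mathcal F_\alpha(L)]\gtrsim\psi(N),\qquad
\inf_{\tilde F}\operatorname{Risk}_\epsilon[\tilde F;\mathcal F_\alpha(L)]\gtrsim\psi(N_\epsilon),$$
*where the infima are over all estimators.*

*(ii) Let $(\alpha,\beta)\in\Theta_3\cup\Theta_5$. Assume only that, for large $|\omega|$, $\hat f_\zeta$ is continuously differentiable and $|\hat f_\zeta(\omega)|+|\hat f_\zeta'(\omega)|\lesssim|\omega|^{-\beta}$. Then the same bounds hold with $\rho$ replaced by $\Lambda^{2\beta-1}$.*

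#### Remarks

(1) Theorem 2.3 of [5] gives the exponents $(2\alpha+1)/(2\alpha+3-2\beta)$ and $(2\alpha+1)/(4\alpha+4\beta+2)$ in two parts of the singular zone. The exact exponent in that zone is
$$\min\Big\{\frac12,\ \frac{2\alpha+1}{2\alpha+2\beta+1}\Big\}.$$
This is strictly larger at every singular point with $\beta<1/2$. For example, at $\alpha=0$, $\beta=1/4$ the rate improves from $n^{-2/5}$ to $n^{-1/2}$. In the border zone, the factor $(\ln n)^{1/4}$ of [5] is unnecessary for $\beta<1/2$, while the rates of [5] for $\beta\ge1/2$ are optimal.

(2) In the part of the singular zone where $\beta>1/2$, the rate in Table 1 of [5] is faster than our lower bound, so it cannot hold as stated. For Gamma errors of shape $3/4$ and $\alpha=-3/8$, that table gives $n^{-1/3}$, whereas the minimax rate is $n^{-1/7}$.

(3) Part (ii) of Theorem 2.2 extends the lower bound of [5] from $\alpha>1/2$ to all of $\Theta_5$, under a weaker condition on the errors. It also shows that the logarithm at $\beta=1/2$ is necessary. The exact dependence on $L$ is new even for smooth densities. In $\Theta_5$ with $\beta<1$ it is $L^{\beta/(2\alpha+2\beta)}$, whereas the lower bound of [5] has the factor $L^{(2\beta-1)/(2\alpha+2\beta)}$.

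(4) Theorem 2.1 dispenses with condition (E2) of [5] on the behavior of $\hat f_\zeta$ at the origin. No tail condition is imposed on either $X$ or $\zeta$.

### 2.3. Adaptive estimation

The cutoff in Theorem 2.1 depends on $\alpha$, $L$ and $\epsilon$. In [5] it is selected by Lepski's method [9]. We use instead two families of estimators whose biases have known signs.

#### 2.3.1. Estimator construction

For $\lambda\ge1$ define
$$K^\pm_\lambda(y)=K_\lambda(y)+\int_0^1(1-t)\Big[\Big(\frac1{\pi t}-\cot\pi t\Big)\Im\Big\{\frac{e^{\mathrm i\lambda ty}}{\hat f_\zeta(\lambda t)}\Big\}\pm\Re\Big\{\frac{e^{\mathrm i\lambda ty}}{\hat f_\zeta(\lambda t)}\Big\}\Big]dt, \tag{2}$$
and put
$$\tilde F_k^\pm=\frac1n\sum_{i=1}^nK^\pm_{2^k}(Y_i-t_0).$$
We shall see that $\mathrm E\tilde F_k^-\le F(t_0)\le\mathrm E\tilde F_k^+$ for every distribution $F$. With $k_n=\lfloor\beta^{-1}\log_2n\rfloor$, our estimator is
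$$\tilde F_*=\Big[\max_{0\le k\le k_n}\min\big\{\tilde F_k^-,\ \tilde F_0^+,\tilde F_1^+,\dots,\tilde F_k^+\big\}\Big]_0^1. \tag{3}$$
It involves no thresholds or variance estimates, and it does not depend on $\alpha$, $L$ or $\epsilon$.

#### 2.3.2. Oracle inequality

Let $\Phi(x)=\{\sin(x/2)/(x/2)\}^2$, with $\Phi(0)=1$.

**Theorem 2.3.** *Let (A1) hold.*

*(i) For every distribution $F$, every sample and every $0\le k\le k_n$,*
$$|\tilde F_*-F(t_0)|\le\mathrm E\,\Phi\big(2^k(X-t_0)\big)+\max_{0\le l\le k}\max_\pm|\tilde F_l^\pm-\mathrm E\tilde F_l^\pm|.$$

*(ii) Suppose that $\alpha<1/2$ or $\beta\le1/2$. For all $n\ge1$, $L\ge L_0$, $\epsilon\in(0,1/4]$ and $t_0\in\mathbb R$,*
$$\operatorname{Risk}_2[\tilde F_*;\mathcal F_\alpha(L)]\lesssim\psi(N),\qquad\operatorname{Risk}_\epsilon[\tilde F_*;\mathcal F_\alpha(L)]\lesssim\psi(N_\epsilon).$$

Part (ii) covers the whole of the singular and border zones. For $0<\alpha<1/2$ it removes the iterated logarithm from the adaptive bound of [5]. In the region not covered by (ii), no estimator is rate optimal for even two values of $\alpha$.

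**Theorem 2.4.** *Let (A1) and (A2) hold with $\beta>1/2$. Fix $1/2\le\alpha<\alpha'$ and $L,L'>0$, and write $\gamma(\alpha)=(2\alpha+1)/(4\alpha+4\beta)$. If a sequence of estimators satisfies $\operatorname{Risk}_2[\tilde F;\mathcal F_{\alpha'}(L')]=O(n^{-\gamma(\alpha')})$, then*
$$\liminf_{n\to\infty}\,(n/\ln n)^{\gamma(\alpha)}\operatorname{Risk}_2[\tilde F;\mathcal F_\alpha(L)]>0 .$$

## 3. Proofs

Section 3.1 bounds the stochastic errors of the linear estimators based on (1) and (2), and proves Theorem 2.1. Sections 3.2–3.4 prove the remaining theorems in order.

By translation we take $t_0=0$. Set $\lambda_j=\Lambda2^j$ for integers $j\ge j_0:=-\log_2\Lambda$, so that $\lambda_{j_0}=1$.

We first record some elementary facts. Covering the line by intervals of length $2/\lambda$ gives, for $\lambda\ge1$,
$$\sup_y\mathrm E\frac1{1+\lambda^2(y-\zeta)^2}\lesssim Q(1/\lambda),\qquad\lambda Q(1/\lambda)\gtrsim1,\qquad Q(2/\lambda)\le2Q(1/\lambda). \tag{4}$$
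If $\beta>1$, then $f_\zeta$ is bounded and $Q(1/\lambda)\asymp1/\lambda$. Hence $\rho\asymp\Lambda^{2\beta}Q(1/\Lambda)$ for $\beta\ge1$, and $\rho\gtrsim\Lambda^\beta\ge1$ for all $\beta$.

From Table 1 we have $\psi(cz)\asymp\psi(z)$ for fixed $c>0$, and $J(z)+1\asymp\ln z$ for $z\ge e$. Substitution in each row then shows that, for $z\ge e$ and $J=J(z)$,
$$2^{-Js}\asymp\psi(z),\qquad w_J\asymp z\psi^2(z),\qquad w_J\ge2^{J(\beta-s)}. \tag{5}$$

### 3.1. Proof of Theorem 2.1

#### 3.1.1. Bounds on bias and variance

The bias bound in the next lemma is that of [5], here obtained without their condition (E2).

**Lemma 3.1.** *Under (A1), $K_\lambda$ is well defined and bounded for each $\lambda\ge1$, and for every $F$*
$$\mathrm EK_\lambda(Y)=\frac12-\frac1\pi\mathrm E\int_0^\lambda\frac{\sin\omega X}\omega d\omega. \tag{6}$$
*If $F\in\mathcal F_\alpha(L)$, then $|\mathrm E\tilde F_\lambda-F(0)|\lesssim L\lambda^{-s}$.*

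*Proof.* Wiener's lemma [14] states that if the Fourier transform of an integrable function has no zero on a compact set, then its reciprocal agrees on that set with the Fourier transform of an integrable function. So there is $g\in\mathbb L_1(\mathbb R)$ with $\hat g=1/\hat f_\zeta$ on $[-1,1]$. Since $\hat f_\zeta(-\omega)=\overline{\hat f_\zeta(\omega)}$, we may replace $g$ by its real part. For $0<a<1$,
$$\int_a^1\frac1\omega\Im\Big\{\frac{e^{\mathrm i\omega y}}{\hat f_\zeta(\omega)}\Big\}d\omega=\int g(x)\int_a^1\frac{\sin\omega(x+y)}\omega\,d\omega\,dx .$$
The inner integral is bounded by an absolute constant and converges as $a\downarrow0$. Thus the left side is bounded uniformly in $a$ and $y$, and converges. The integral over $[1,\lambda]$ is clearly bounded in $y$.

Formula (6) follows by bounded convergence from $\mathrm Ee^{\mathrm i\omega Y}/\hat f_\zeta(\omega)=\mathrm Ee^{\mathrm i\omega X}$. For continuous $F$ its right side tends to $F(0)$ as $\lambda\to\infty$. The bias is therefore at most $\pi^{-1}\int_\lambda^\infty\omega^{-1}|\hat f(\omega)|d\omega$, which is $\lesssim L\lambda^{-s}$ by the Cauchy–Schwarz inequality. ∎

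Let $K^\circ_\lambda$ denote any one of the families $K_\lambda$, $K_\lambda^+$, $K_\lambda^-$. Put
$$k_{j_0}=K_1^\circ,\qquad k_j=K^\circ_{\lambda_j}-K^\circ_{\lambda_{j-1}}\quad(j>j_0).$$
The function $(1-t)(1/(\pi t)-\cot\pi t)$ is bounded on $(0,1)$. Hence $k_{j_0}$ is bounded, and (1) and (2) give, for $j>j_0$,
$$k_j(y)=\int_{|\omega|\le\lambda_j}a_j(\omega)\frac{e^{\mathrm i\omega y}}{\hat f_\zeta(\omega)}d\omega\qquad\text{with }|a_j(\omega)|\lesssim\lambda_j^{-1}. \tag{7}$$
In particular, $\sup_y|k_j(y)|\lesssim\lambda_j^\beta$ for all $j\ge j_0$.

**Lemma 3.2.** *Let (A1) hold and $F\in\mathcal F_\alpha(L)$. There are numbers $\sigma_j\ge0$, $j\ge j_0$, such that for every finite set $I$ of indices and every $J\ge0$,*
$$\mathrm E\Big(\sum_{j\in I}k_j(Y)\Big)^2\lesssim\sum_{j\in I}\sigma_j^2,\qquad\sum_{j=j_0}^J\sigma_j^2\lesssim\rho w_J .$$

*Proof.* Take $\sigma_{j_0}=1$. Since $k_{j_0}$ is bounded and $\rho w_J\gtrsim1$, it suffices to treat the indices $j>j_0$.

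*Case $\beta\ge1$.* Here $(\alpha,\beta)\in\Theta_5$. Let $\kappa$ be a Schwartz function with $0\le\hat\kappa\le1$ and $\hat\kappa=1$ on $[-1,1]$, and put $\kappa_\Lambda(x)=\Lambda\kappa(\Lambda x)$. By (4),
$$\|f_Y*\kappa_\Lambda\|_\infty\le\|f_\zeta*\kappa_\Lambda\|_\infty\lesssim\Lambda Q(1/\Lambda).$$
Fourier inversion and the Cauchy–Schwarz inequality give
$$\|f_Y-f_Y*\kappa_\Lambda\|_\infty\lesssim\int_{|\omega|>\Lambda}|\hat f(\omega)||\omega|^{-\beta}d\omega\lesssim L\Lambda^{1-s-\beta}\lesssim1 .$$
Thus $\|f_Y\|_\infty\lesssim\Lambda Q(1/\Lambda)$. By (7) and Plancherel's identity, $\int k_j^2\lesssim\lambda_j^{2\beta-1}$. Therefore
$$\mathrm Ek_j^2(Y)\lesssim\sigma_j^2:=\rho2^{j(2\beta-1)}.$$
These numbers grow geometrically, so both claims follow, the first by the triangle inequality in $\mathbb L_2$.

*Case $\beta<1$.* Put
$$\sigma_j^2=\lambda_j^{2\beta-1}\int_{|u|\le2\lambda_j}|\hat f_Y(u)|du .$$
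For $j_0<l\le j$, representation (7) yields
$$|\mathrm Ek_j(Y)k_l(Y)|\lesssim(\lambda_j\lambda_l)^{\beta-1}\int_{|\omega'|\le\lambda_l}\int_{|\omega|\le\lambda_j}|\hat f_Y(\omega+\omega')|\,d\omega\,d\omega'\lesssim2^{-\beta(j-l)}\sigma_j^2 .$$
Summation over $l\le j$ proves the first claim.

Since $|\hat f|\le1$, we have $\int_{|u|\le2\lambda_j}|\hat f_Y|\lesssim\lambda_j^{1-\beta}$. So the negative indices contribute at most a constant times $\sum_{j<0}\lambda_j^\beta\lesssim\rho$ to the second sum.

For the other indices, set $d_0=1$ and
$$d_l^2=L^{-2}\int_{\lambda_l<|u|\le2\lambda_l}|\hat f(u)|^2(1+u^2)^\alpha du,\qquad l\ge1 .$$
Then $\sum_ld_l^2\le1+2\pi$. Use $|\hat f|\le1$ on $|u|\le2\Lambda$, the Cauchy–Schwarz inequality on each further annulus, and $L\le\Lambda^s$. This gives, for $j\ge0$,
$$\int_{|u|\le2\lambda_j}|\hat f_Y(u)|du\lesssim\Lambda^{1-\beta}\sum_{l=0}^jd_l2^{l(1-s-\beta)} .$$
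Consequently
$$\sum_{j=0}^J\sigma_j^2\lesssim\rho\sum_{l=0}^Jd_lc_l\lesssim\rho\Big(\sum_{l=0}^Jc_l^2\Big)^{1/2},$$
where
$$c_l=2^{l(1-s-\beta)}\sum_{j=l}^J2^{j(2\beta-1)}\asymp
\begin{cases}2^{l(\beta-s)},&\beta<1/2,\\ (J-l+1)2^{l(1/2-s)},&\beta=1/2,\\ 2^{J(2\beta-1)}2^{l(1-s-\beta)},&\beta>1/2.\end{cases}$$
In each line the coefficient of $l$ in the exponent is negative, zero or positive. These three cases correspond to $\Theta_1,\Theta_2,\Theta_7$ in the first line, to $\Theta_3,\Theta_4,\Theta_7$ in the second, and to $\Theta_5,\Theta_6,\Theta_7$ in the third. In all nine cases $(\sum_lc_l^2)^{1/2}\asymp w_J$. ∎

#### 3.1.2. A maximal inequality

Let
$$V_j=\frac1n\sum_{i=1}^n\big\{K^\circ_{\lambda_j}(Y_i)-\mathrm EK^\circ_{\lambda_j}(Y_i)\big\},$$
and write $\|Z\|_r=(\mathrm E|Z|^r)^{1/r}$ for a random variable $Z$.

**Lemma 3.3.** *Let (A1) hold, $F\in\mathcal F_\alpha(L)$ and $r\ge4$. Suppose that $z=4n/(r\rho)\ge e$, and let $J=J(z)$. Then, with constants independent of $r$,*
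$$\frac{r\lambda_J^\beta}n\lesssim\psi(z),\qquad\Big\|\max_{j_0\le j\le J}|V_j|\Big\|_r\lesssim\psi(z).$$

*Proof.* By (5) and $\Lambda^\beta\lesssim\rho$,
$$r\lambda_J^\beta/n\lesssim2^{J\beta}/z\le2^{Js}w_J/z\asymp\psi(z).$$

Put $\Delta_j=n^{-1}\sum_i\{k_j(Y_i)-\mathrm Ek_j(Y_i)\}$, so that $V_j=\sum_{l\le j}\Delta_l$. We use the moment form of Bernstein's inequality [1, Chapter 2]: the mean of $n$ independent centered variables, bounded by $M$ and with variances at most $\sigma^2$, has $\mathbb L_r$-norm at most an absolute constant times $\sigma\sqrt{r/n}+Mr/n$. Together with Lemma 3.2 and $\sup|k_j|\lesssim\lambda_j^\beta$, it gives, for every interval $I$ of indices,
$$\Big\|\sum_{j\in I}\Delta_j\Big\|_r^2\le U(I):=C\sum_{j\in I}\Big(\frac{r\sigma_j^2}n+\frac{r^2\lambda_j^{2\beta}}{n^2}\Big).$$

We pass to the maximum by the bisection argument of Móricz [11]. Let $M(I)$ be the largest absolute value of a sum of the $\Delta_j$ over an initial segment of $I$, with $M(\varnothing)=0$. We show by induction on $|I|$ that
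$$\|M(I)\|_r\le AU(I)^{1/2},\qquad A=(1-2^{-1/4})^{-1}.$$
Split $I$ into consecutive parts $I'$, $\{m\}$, $I''$ with $U(I')\le U(I)/2$ and $U(I'')\le U(I)/2$. Then
$$M(I)\le\Big|\sum_{j\in I'\cup\{m\}}\Delta_j\Big|+\max\{M(I'),M(I'')\}.$$
Since $r\ge4$, the induction hypothesis gives
$$\|M(I)\|_r\le(1+2^{1/r-1/2}A)U(I)^{1/2}\le AU(I)^{1/2}.$$

For $I=\{j_0,\dots,J\}$, Lemma 3.2, (5) and the first claim give $U(I)\lesssim w_J/z+(r\lambda_J^\beta/n)^2\lesssim\psi^2(z)$. ∎

#### 3.1.3. Completion of the proof

Let $r\ge4$ and $z=4n/(r\rho)$. If $z\ge e$, Lemmas 3.1 and 3.3 together with (5) give
$$\big\|[\tilde F_{\lambda(z)}]_0^1-F(0)\big\|_r\lesssim\psi(z). \tag{8}$$
If $z<e$, then (8) is trivial.

The choice $r=4$ gives $z=N$ and bounds the quadratic risk. The choice $r=4\ln(1/\epsilon)$ gives $z=N_\epsilon$. It bounds the $\epsilon$-risk by Markov's inequality, since $\mathrm P(|Z|>e\|Z\|_r)\le e^{-r}\le\epsilon$. ∎

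### 3.2. Proof of Theorem 2.2

We test two densities $f_0\pm th$ against each other. The density $f_0$ has peaks on many scales, placed so that the observation density is large where $h*f_\zeta$ is concentrated.

In this section we multiply $\Lambda$ by a fixed power of two so that $\Lambda\ge\omega_*$. This preserves $\Lambda^s\asymp L$ and, by (4), the order of $\rho$.

#### 3.2.1. Building blocks

Let $\varphi(x)=1/\{\pi(1+x^2)\}$, so that $\hat\varphi(\omega)=e^{-|\omega|}$. Take a nonzero smooth function $\xi\ge0$ supported in $[1,2]$, and put
$$\theta(x)=-c\int_1^2\xi(t)\sin(tx)\,dt .$$
This is an odd Schwartz function, and $\hat\theta$ is supported in $1\le|\omega|\le2$. Moreover,
$$\int_{-\infty}^0\theta(x)dx=c\int_1^2\frac{\xi(t)}t\,dt>0 .$$
We fix $c>0$ so small that $|\theta|\le\varphi/2$. For $j\ge0$ let
$$\varphi_j(x)=\lambda_j\varphi(\lambda_jx),\quad\theta_j(x)=\lambda_j\theta(\lambda_jx),\quad u_j=\theta_j*f_\zeta,\quad q_j=\lambda_jQ(1/\lambda_j).$$

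**Lemma 3.4.** *Let (A1) and (A2) hold.*

*(i) For every finite nonempty set $S$ of nonnegative integers and $0<\mu\le\lambda_{\min S}$,*
$$\int(1+\mu^2y^2)\Big(\sum_{j\in S}u_j(y)\Big)^2dy\lesssim\sum_{j\in S}\lambda_j^{1-2\beta}.$$

*(ii) There are probability densities $b_j$ with*
$$|\theta_j|\le b_j,\qquad|\hat b_j(\omega)|\le e^{-|\omega|/\lambda_j},\qquad(b_j*f_\zeta)(y)\gtrsim\frac{q_j}{1+\lambda_j^2y^2}.$$

*(iii) We have $q_j\gtrsim\lambda_j^{1-\beta}$ for all $j\ge 0$, and $q_0\gtrsim\rho\Lambda^{1-2\beta}$.*

*Proof.* (i) The functions $\hat u_j(\omega)=\hat\theta(\omega/\lambda_j)\hat f_\zeta(\omega)$ are continuously differentiable. They are supported in the annuli $\lambda_j\le|\omega|\le2\lambda_j$, which have disjoint interiors. They satisfy $|\hat u_j|\lesssim\lambda_j^{-\beta}$ and $|\hat u_j'|\lesssim\lambda_j^{-\beta-1}$. Plancherel's identity gives the claim.

(ii) Choose $x_j$ with $\mathrm P(|\zeta-x_j|\le1/\lambda_j)\ge Q(1/\lambda_j)/2$, and set
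$$b_j(x)=\tfrac12\{\varphi_j(x)+\varphi_j(x+x_j)\}.$$
The first two properties are immediate. For the third, restrict $\mathrm E\varphi_j(y+x_j-\zeta)$ to the event $|\zeta-x_j|\le1/\lambda_j$.

(iii) Part (i) with $S=\{j\}$ and $\mu=\lambda_j$, and the Cauchy–Schwarz inequality, give $\int|u_j|\lesssim\lambda_j^{-\beta}$. The lower bound in (A1) gives $\int u_j^2\gtrsim\lambda_j^{1-2\beta}$. Hence $\sup|u_j|\gtrsim\lambda_j^{1-\beta}$. On the other hand, $\sup|u_j|\lesssim q_j$ by (4). This proves the first claim, which contains the second when $\beta<1$. For $\beta\ge1$ the second follows from $\rho\asymp\Lambda^{2\beta}Q(1/\Lambda)$. ∎

#### 3.2.2. Construction of the alternatives

**Lemma 3.5.** *Let (A1) and (A2) hold. For every $J\ge0$ there are functions $f_0$ and $h$ such that $f_0+th$ is the density of a member of $\mathcal F_\alpha(L)$ for all $|t|\le1$, and*
$$\int_{-\infty}^0h\gtrsim2^{-Js},\qquad\chi^2:=\int\frac{(h*f_\zeta)^2}{f_0*f_\zeta}\lesssim\frac{2^{-2Js}}{\rho w_J}.$$

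*Proof.* Let $\varphi_*(x)=R^{-1}\varphi(x/R)$, with a constant $R\ge1$ so large that $\|\varphi_*\|_{(\alpha)}\le L_0/2$. Put $d_0=d_J=1$ and $d_j=(J+1)^{-1/2}$ for $0<j<J$, so that $\sum_jd_j^2\le3$. Define
$$S=\begin{cases}\{0\}&\text{in }\Theta_1,\\ \{\lceil J/2\rceil,\dots,J\}&\text{in }\Theta_2,\Theta_3,\Theta_4,\\ \{J\}&\text{in }\Theta_5,\Theta_6,\Theta_7.\end{cases}$$
For a small constant $\eta>0$ set $m_j=\eta d_j2^{-js}$, $\delta=\eta2^{-Js}/(2|S|)$, and
$$f_0=\Big(1-\sum_{j=0}^Jm_j\Big)\varphi_*+\sum_{j=0}^Jm_jb_j,\qquad h=\delta\sum_{j\in S}\theta_j .$$

*Membership in the class.* For small $\eta$ we have $\sum_jm_j\le1/2$. Also $\delta\le m_j$ for $j\in S$; in the middle case this uses $2|S|\ge J+1$. Thus $|h|\le f_0$. Since $\int h=0$, each $f_0+th$ is a probability density.

The Fourier transform of $\sum_jm_jb_j+th$ is bounded in modulus by a constant times $\sum_jm_je^{-|\omega|/\lambda_j}$. As $\alpha>-1/2$, we have $\int e^{-|\omega|/\lambda_l}(1+\omega^2)^\alpha d\omega\lesssim\lambda_l^{2s}$. Therefore
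$$\Big\|\sum_jm_jb_j+th\Big\|_{(\alpha)}^2\lesssim\sum_{l\le j}m_jm_l\lambda_l^{2s}=\eta^2\Lambda^{2s}\sum_{l\le j}d_jd_l2^{-s(j-l)}\lesssim\eta^2L^2 .$$
We fix $\eta$ so that this norm is at most $L/2$. Then $\|f_0+th\|_{(\alpha)}\le L$.

*Separation.* We have $\int_{-\infty}^0h=\delta|S|\int_{-\infty}^0\theta\asymp2^{-Js}$.

*The divergence.* It remains to prove
$$\chi^2\lesssim\frac{\delta^2|S|^2}{\rho w_J}. \tag{9}$$
Let $\nu=\min S$ and $\Pi=\sum_{j=0}^\nu m_jq_j$. Lemma 3.4(ii) gives $(f_0*f_\zeta)(y)\gtrsim\Pi/(1+\lambda_\nu^2y^2)$. By Lemma 3.4(i),
$$\chi^2\lesssim\frac{\delta^2\Lambda^{1-2\beta}}\Pi\sum_{j\in S}2^{j(1-2\beta)}. \tag{10}$$
We now bound $\Pi$ from below using Lemma 3.4(iii).

- In $\Theta_1$, $\Theta_3$ and $\Theta_5$, use $\Pi\ge m_0q_0\gtrsim\rho\Lambda^{1-2\beta}$. The sum in (10) equals $1$, $|S|$ and $2^{J(1-2\beta)}$, respectively. Each is of order $|S|^2/w_J$, which proves (9).

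- In $\Theta_4$ and $\Theta_6$ we have $s+\beta=1$ and $\rho=\Lambda^\beta$. Every term of $\Pi$ is $\gtrsim(J+1)^{-1/2}\Lambda^{1-\beta}$, and there are at least $(J+1)/2$ terms. Thus $\Pi\gtrsim(J+1)^{1/2}\rho\Lambda^{1-2\beta}$. This gains the factor $(J+1)^{1/2}$ over the computations for $\Theta_3$ and $\Theta_5$, as (9) requires.

- In $\Theta_7$, use $\Pi\ge m_Jq_J\gtrsim\Lambda^{1-\beta}2^{J(1-s-\beta)}$. Then (10) gives $\chi^2\lesssim\delta^2\rho^{-1}2^{-J(\beta-s)}$, which is (9).

In $\Theta_2$ we treat the scales separately instead of using (10). By the Cauchy–Schwarz inequality,
$$\frac{(\sum_{j\in S}u_j)^2}{f_0*f_\zeta}\le\sum_{j\in S}\frac{u_j^2}{m_j\,(b_j*f_\zeta)} .$$
Lemma 3.4 and $\beta=s$ now give
$$\chi^2\lesssim\delta^2\sum_{j\in S}\frac{\lambda_j^{1-2\beta}}{m_jq_j}\lesssim\frac{\delta^2|S|(J+1)^{1/2}}\rho\asymp\frac{\delta^2|S|^2}{\rho(J+1)^{1/2}} .$$
This proves (9) in the last zone. ∎

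#### 3.2.3. Completion of the proof

(i) Apply Lemma 3.5 with $J=J(z)$, where $z=\max\{N_\epsilon,e\}$. By (5),
$$\chi^2\lesssim\frac1{\rho z}\lesssim\min\Big\{1,\frac{\ln(1/\epsilon)}n\Big\}.$$
Choose a constant $t\in(0,1]$ such that $t^2\chi^2\le\min\{1/2,\ \ln(1/\epsilon)/(24n)\}$.

Write $p_0=f_0*f_\zeta$ and $u=h*f_\zeta$, so that $|u|\le p_0$. The Hellinger affinity of the observation densities $p_0\pm tu$ is
$$\int\sqrt{p_0^2-t^2u^2}\ \ge\ 1-t^2\chi^2\ \ge\ e^{-2t^2\chi^2}.$$
The affinity $H$ of the two laws of the whole sample therefore satisfies
$$H^2\ge\epsilon^{1/6}>4\epsilon(1-\epsilon),$$
where the last inequality holds for $\epsilon\le1/4$. By Le Cam's inequality [16, Section 2.4], their total variation distance is at most $\sqrt{1-H^2}<1-2\epsilon$. So every test between them has an error probability greater than $\epsilon$.

The two values of $F(0)$ differ by $2t\int_{-\infty}^0h$. An estimator with $\epsilon$-risk below half this distance would give a test with both error probabilities at most $\epsilon$. Hence every estimator has
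$$\operatorname{Risk}_\epsilon\ge t\int_{-\infty}^0h\gtrsim\psi(z)\asymp\psi(N_\epsilon).$$
The quadratic bound follows from Chebyshev's inequality, which gives $\operatorname{Risk}_{1/4}\le2\operatorname{Risk}_2$.

(ii) The construction of $f_0$ and $h$, their membership in the class and their separation use no assumption on $f_\zeta$. Under the weaker condition we have $|\hat u_j|+|\hat u_j'|\lesssim\lambda_j^{-\beta}$, so Lemma 3.4(i) still holds with $\mu=1$. Restricting $\zeta$ to a bounded interval of positive probability gives
$$(\varphi_**f_\zeta)(y)\gtrsim(1+y^2)^{-1}. \tag{11}$$
Since $f_0\ge\varphi_*/2$, inequality (10) holds with $\Pi$ replaced by $1$. In $\Theta_3$ and $\Theta_5$ this is (9) with $\Lambda^{2\beta-1}$ in place of $\rho$. The testing argument is unchanged. ∎

### 3.3. Proof of Theorem 2.3

(i) We use the following inequality, which is Lemma 5 combined with Theorem 6 of Vaaler [17], after rescaling by $2\pi$ (see also Prawitz [13]):
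$$\Big|\operatorname{sgn}x-2\int_0^1\Big\{(1-t)\cot\pi t+\frac1\pi\Big\}\sin(tx)\,dt\Big|\le\Phi(x),\qquad x\in\mathbb R. \tag{12}$$
Note that $\int_0^1(1-t)\cos(tx)dt=\Phi(x)/2$. By (2) and (6), $\mathrm EK_\lambda^\pm(Y)=\mathrm EB^\pm(\lambda X)$, where
$$B^\pm(x)=\frac12-\int_0^1\Big\{(1-t)\cot\pi t+\frac1\pi\Big\}\sin(tx)\,dt\pm\frac{\Phi(x)}2 .$$
By (12), and since $B^-(0)=0$ and $B^+(0)=1$, we have $B^-(x)\le\mathbb 1(x\le0)\le B^+(x)$ for all $x$. Therefore, for every $l$,
$$\mathrm E\tilde F_l^-\le F(0)\le\mathrm E\tilde F_l^+,\qquad\mathrm E\tilde F_l^+-\mathrm E\tilde F_l^-=\mathrm E\Phi(2^lX).$$

Fix $k$, and denote the two terms on the right side of the claimed inequality by $b$ and $v$. We have just shown that
$$\tilde F_l^-\le F(0)+v,\qquad\tilde F_l^+\ge F(0)-v\qquad(l\le k),$$
$$\tilde F_k^-\ge F(0)-b-v,\qquad\tilde F_k^+\le F(0)+b+v .$$
Consider the terms of the maximum in (3).

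- The term with index $k$ is at least $F(0)-b-v$.
- A term with index $l\le k$ is at most $\tilde F_l^-\le F(0)+v$.
- A term with index $l>k$ is at most $\tilde F_k^+\le F(0)+b+v$.

So the maximum is within $b+v$ of $F(0)$, and projection onto $[0,1]$ does not increase the error.

(ii) Suppose first that $\alpha<1/2$. For $\lambda\ge1$,
$$\mathrm E\Phi(\lambda X)\le\frac1\lambda\int_{-\lambda}^\lambda|\hat f(\omega)|d\omega\lesssim\frac L\lambda\Big(\int_{-\lambda}^\lambda(1+\omega^2)^{-\alpha}d\omega\Big)^{1/2}\lesssim L\lambda^{-s}.$$
Let $r\ge4$, $z=4n/(r\rho)$ and $J=J(z)$. We claim that
$$\|\tilde F_*-F(0)\|_r\lesssim\psi(z).$$
This is trivial if $z<e$. It is also trivial if $z\ge e$ and $\lambda_J>n^{1/\beta}$, because the first bound of Lemma 3.3 then gives $\psi(z)\gtrsim1$.

Otherwise apply part (i) with $2^k=\lambda_J$. The first term is $\lesssim2^{-Js}\asymp\psi(z)$. The second has $\mathbb L_r$-norm $\lesssim\psi(z)$ by Lemma 3.3, applied to $K^+$ and to $K^-$. This proves the claim, and both risk bounds follow as in Section 3.1.3.

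Suppose now that $\alpha\ge1/2$ and $\beta\le1/2$. Using $|\hat f|\le1$ on $[-\Lambda,\Lambda]$, we get
$$\|f\|_{(1/4)}^2\lesssim\Lambda^{3/2}+\Lambda^{1/2-2\alpha}L^2\lesssim\Lambda^{3/2}.$$
Thus $\mathcal F_\alpha(L)\subset\mathcal F_{1/4}(C\Lambda^{3/4})$. The larger class has the same $\Lambda$ and $\rho$ up to constants. The pairs $(\alpha,\beta)$ and $(1/4,\beta)$ lie in the same zone, either $\Theta_1$ or $\Theta_3$. The result follows from the case already proved. ∎

### 3.4. Proof of Theorem 2.4

We follow the constrained risk argument of Brown and Low [2]. Here constants may also depend on $\alpha'$, $L$ and $L'$.

Take $\theta$ and $\varphi_*$ as in Section 3.2, with $R\ge1$ so large that $\|\varphi_*\|_{(\alpha')}\le\min\{L,L'\}/2$. For large $n$ put
$$\lambda=(n/\ln n)^{1/(2\alpha+2\beta)},\qquad f_0=\varphi_*,\qquad f_1(x)=\varphi_*(x)+\eta\lambda^{1-s}\theta(\lambda x).$$
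Since $s\ge1$, the perturbation is bounded in modulus by $\eta\varphi\le\eta R\varphi_*$. It has integral zero and $\|\cdot\|_{(\alpha)}$-norm $\lesssim\eta$. For small $\eta$, the corresponding distributions therefore satisfy
$$F_0\in\mathcal F_{\alpha'}(L'),\qquad F_1\in\mathcal F_\alpha(L),\qquad F_1(0)-F_0(0)\asymp\eta\lambda^{-s}=\eta(\ln n/n)^{\gamma(\alpha)} .$$

By (11) and the Plancherel computation in Lemma 3.4(i), the $\chi^2$-divergence of $f_1*f_\zeta$ from $f_0*f_\zeta$ is at most
$$C\eta^2\lambda^{1-2s-2\beta}=C\eta^2\frac{\ln n}n .$$
The likelihood ratio of the sample thus has second moment at most $n^{C\eta^2}$ under $F_0$. By the Cauchy–Schwarz inequality,
$$\mathrm E_{F_1}|\tilde F-F_0(0)|\le n^{C\eta^2/2}\big\{\mathrm E_{F_0}|\tilde F-F_0(0)|^2\big\}^{1/2}=O\big(n^{C\eta^2/2-\gamma(\alpha')}\big).$$
As $\beta>1/2$, the function $\gamma$ is strictly increasing. Fix $\eta$ so small that also $C\eta^2/2<\gamma(\alpha')-\gamma(\alpha)$. The last expression is then $o(\lambda^{-s})$. The triangle inequality gives $\mathrm E_{F_1}|\tilde F-F_1(0)|\gtrsim(\ln n/n)^{\gamma(\alpha)}$ for all large $n$. ∎
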